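\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{amsmath,amssymb,cite}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\cc}{\mathbf{c}}
\newcommand{\dd}{\mathbf{d}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\C}{\mathcal{C}}
\newtheorem{theorem}{\textbf{Theorem}}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\title{\LARGE \bf Bonus Payments and Pure Equilibria in Renewable Energy
Aggregation: A Counterexample and a Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Renewable suppliers who bid as one aggregate must divide its penalty for
shortfall and its bonus for surplus. The main theorem of Harirchi, Vincent and
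Yang states that their proportional division always admits a pure strategy Nash
equilibrium. That theorem cannot be proved at full strength, because it is
false: for every admissible positive bonus, there are two independent suppliers
whose game has no pure equilibrium. This paper gives the counterexample and a
short proof of a corrected theorem. Without a bonus, the original statement
holds for every supply distribution, and its proof needs no differentiation.
With a bonus, it holds for independent supplies with log-concave distribution
functions. Neither of these two hypotheses can be dropped.
\end{abstract}

\section{Introduction}
Wind and solar suppliers sell energy before they know how much they will
produce. By bidding together, they let the surplus of one member cover the
shortfall of another. The remaining imbalance is settled with the system
operator, and a sharing mechanism passes the bill or the bonus on to the
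members. Each member's best contract then depends on the contracts of the
others, so a basic question about any mechanism is whether the resulting game
has an equilibrium in pure strategies.

\subsection{Literature Review}
Nayyar \textit{et al.} \cite{NPV} obtained pure equilibria for a mechanism based
on realized production. Lin and Bitar \cite{LB} studied proportional sharing and
its equilibria with the surplus of the aggregate neglected. Harirchi, Vincent
and Yang \cite{HVY} attached a price $\lambda$ to surplus, and stated that their
proportional mechanism has a pure equilibrium for either sign of $\lambda$. For
$\lambda\le0$ they establish a concave game by computing second derivatives
region by region. For $\lambda>0$ they argue that the game is quasi-concave. I am
not aware of an earlier correction, or of another proof, of their theorem.

Khazaei and Zhao \cite{KZ} analyzed a different mechanism, which settles all
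deviations at the marginal price of the aggregate. They showed that it can lack
a pure equilibrium, and gave a condition on the supply distribution that
guarantees one.

The idea of using log-concavity is borrowed. Ibragimov \cite{Ibr} proved that
convolution with a log-concave density preserves unimodality, and Anupindi
\textit{et al.} \cite{ABZ} used such densities to obtain equilibria in inventory
games. Proving single crossing through monotone ratios is also a known device
\cite{QS}.

\subsection{Contributions and Outline}
This paper does not prove Theorem 1 of \cite{HVY} as stated. It determines the
prices for which that statement is true, and repairs it for the others:
\begin{itemize}
\item For every admissible $\lambda>0$ and every number $n\ge2$ of suppliers, the
statement is false (Theorem~\ref{thm:no}).
\item For $\lambda\le0$ it is true in full generality (Theorem~\ref{thm:yes}(a)).
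The second derivatives of \cite{HVY} are replaced by the concavity of $x/(x+a)$.
\item For $\lambda>0$ it is true for independent supplies with log-concave
distribution functions (Theorem~\ref{thm:yes}(b)). The proof consists of showing
that one ratio is monotone.
\end{itemize}
Apart from elementary facts about convexity and integration, the proofs use only
Kakutani's fixed point theorem.

Sections \ref{sec:model} and \ref{sec:mech} describe the market and the
mechanism. Section \ref{sec:nash} contains the two theorems, Section
\ref{sec:ex} gives examples, and Section \ref{sec:conc} concludes. The existence
proof is in the Appendix.

\section{Model}\label{sec:model}
\textbf{Notation}: Vectors are bold, $[x]^+=\max\{x,0\}$, and the subscript $-i$
deletes coordinate $i$. The model is that of \cite{HVY}.

\subsection{Market Structure}
There are $n$ suppliers. Let $\C_i=[0,c_{i,\max}]$ and
$\C=\C_1\times\dots\times\C_n$. Trading has two stages.
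\begin{itemize}
\item \textit{ex-ante:} Supplier $i$ chooses a contract $c_i\in\C_i$, which is
paid at the unit price $p$.
\item \textit{ex-post:} A random supply profile $\w\in\C$ is realized. Its law is
arbitrary unless otherwise stated, and $F_i(t)=\Prob(w_i\le t)$ for $t\in\R$.
\end{itemize}
The deviation of supplier $i$ is $d_i=c_i-w_i$. The sums of the coordinates of
$\cc$, $\w$ and $\dd$ are written $c$, $w$ and $d$.

\subsection{System Cost Function}
The operator charges the aggregate
\[
S(d)=q[d]^+-\lambda[-d]^+ .
\]
Thus shortfall costs $q$ per unit, and surplus earns a bonus when $\lambda>0$.

\section{Proportional Cost Sharing Mechanism}\label{sec:mech}
Define the part of the net shortfall assigned to supplier $i$ by
\[
s_i(\dd)=\frac{[d_i]^+}{\sum_j[d_j]^+}\,[d]^+ ,
\]
with $s_i(\dd)=0$ when the denominator vanishes. Her part of the net surplus is
then $s_i(-\dd)$. The mechanism $\phi_i(\dd,\theta,J^*)$ of
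\cite[Eqs.~(8)--(9)]{HVY} is
\begin{equation}\label{eq:phi}
\phi_i(\dd)=q\,s_i(\dd)-\lambda\,s_i(-\dd).
\end{equation}

\begin{proposition}\label{prop:convex}
The function $s_i$ is continuous on $\R^n$. For fixed $\dd_{-i}$, the function
$h(x)=s_i(x,\dd_{-i})$ is convex on $\R$ and satisfies
\begin{equation}\label{eq:bounds}
[x-b]^+\le h(x)\le[x]^+,\qquad b=\sum_{j\ne i}[-d_j]^+ .
\end{equation}
In particular, all slopes of $h$ lie in $[0,1]$.
\end{proposition}
\begin{proof}
Let $a=\sum_{j\ne i}[d_j]^+$. Then $h(x)=0$ for $x\le0$, and
\[
h(x)=\Big[x-b\,\frac{x}{x+a}\Big]^+\qquad\text{for }x>0 .
\]
This gives \eqref{eq:bounds}. The bound $0\le s_i(\dd)\le[d_i]^+$ gives continuity
where $\sum_j[d_j]^+=0$, and continuity elsewhere is evident.

Since $x/(x+a)$ is concave for $x>0$, the function $h$ is convex on $[0,\infty)$.
It is also nondecreasing there, because $h\ge0=h(0)$. Hence $h(x)=h([x]^+)$ is
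convex on $\R$. Finally, a convex function with a slope outside $[0,1]$ would
violate \eqref{eq:bounds} as $x\to-\infty$ or $x\to+\infty$.
\end{proof}

\section{Contract Game and Existence of Nash Equilibria}\label{sec:nash}
\subsection{Contract Game Formulation}
In the contract game $G$, supplier $i$ picks $c_i\in\C_i$ and receives
\[
\pi_i(\cc)=pc_i-\E[\phi_i(\cc-\w)].
\]
These payoffs are continuous, since $\phi_i$ is uniformly continuous on compact
sets. The price assumption of \cite{HVY} is in force throughout.

\begin{assumption}\label{as:price}
The prices are constants with $|\lambda|<p<q$.
\end{assumption}

\begin{definition}
A profile $\cc\in\C$ is a \emph{pure equilibrium} if, for every $i$, the contract
$c_i$ maximizes $\pi_i(\cdot,\cc_{-i})$ over $\C_i$.
\end{definition}

\subsection{Existence of Nash Equilibria}
Theorem 1 of \cite{HVY} asserts that Assumption \ref{as:price} alone guarantees a
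pure equilibrium of $G$. Both discrete supplies and supplies with a density are
allowed there. The assertion fails in both classes.

\begin{theorem}\label{thm:no}
Let $0<\lambda<p<q$, $n\ge2$ and $\C=[0,2]^n$. There are independent supplies for
which $G$ has no pure equilibrium. They can be chosen to be discrete, or to have
densities.
\end{theorem}
\begin{proof}
The price inequalities allow us to choose $r$ with
$(p-\lambda)/(q-\lambda)<r<p/q$. Then $\delta=p-qr$ satisfies
\begin{equation}\label{eq:delta}
0<\delta<\lambda(1-r).
\end{equation}
Let $w_1=1$ with probability $r$, and $w_1=2$ otherwise. Let $w_2=1$, and let
$w_j=2$ for $j\ge3$.

Suppose that $\cc$ is a pure equilibrium. While $c_j$ is below the least value of
$w_j$, supplier $j$ pays no penalty, so by Proposition \ref{prop:convex} her
payoff increases with slope at least $p-\lambda>0$. Hence $c_1=1+x$ and $c_2=1+y$
with $x,y\in[0,1]$. Also $d_j=0$ for $j\ge3$, so these suppliers do not affect
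the other two.

If $w_1=1$, then $(\phi_1,\phi_2)=(qx,qy)$. If $w_1=2$, then
$(\phi_1,\phi_2)=(-\lambda[1-x-y]^+,\;q[x+y-1]^+)$. Therefore
\begin{align*}
\pi_1&=p+\delta x+\lambda(1-r)[1-x-y]^+,\\
\pi_2&=p+\delta y-q(1-r)[x+y-1]^+ .
\end{align*}
The slope of $\pi_2$ in $y$ is $\delta>0$ for $y<1-x$, and $p-q<0$ for $y>1-x$. So
optimality for supplier 2 forces $x+y=1$. By \eqref{eq:delta}, the slope of
$\pi_1$ in $x$ is negative for $x<1-y$ and positive for $x>1-y$. So $x=1-y$ is
the strict \emph{minimizer} of $\pi_1$ on $[0,1]$, a contradiction.

To obtain densities, replace each $w_j$ by $(1-\epsilon)w_j+\epsilon u_j$, where
the $u_j$ are uniform on $[0,2]$ and independent of each other and of $\w$. As
$\epsilon\to0$, the payoffs converge uniformly on $\C$ to those above. If pure
equilibria existed along a sequence $\epsilon\to0$, any limit point of them would
be a pure equilibrium of the discrete game. Hence there is none for small
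$\epsilon>0$.
\end{proof}

\begin{remark}
The argument of \cite{HVY} for $\lambda>0$ fails in two places. Its three regions
for $c_i$ depend on $\w$, so they describe the realized payoff, and
quasi-concavity need not survive taking expectations. Its last step uses that a
maximum of quasi-concave functions is quasi-concave, whereas this holds for a
minimum. For $0<y<1$, the payoff $\pi_1$ above is V-shaped in $x$, and so is not
quasi-concave.
\end{remark}

Call $F_i$ \emph{log-concave} if $\log F_i:\R\to[-\infty,0]$ is concave. The
corrected theorem is as follows.

\begin{theorem}\label{thm:yes}
Under Assumption \ref{as:price}, the game $G$ has a pure equilibrium in each of
the following cases:
\begin{enumerate}
\item[(a)] $\lambda\le0$, and the law of $\w$ is arbitrary;
\item[(b)] $\lambda>0$, the supplies are independent, and every $F_i$ is
log-concave.
\end{enumerate}
\end{theorem}
\begin{proof}
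Both cases are proved in the Appendix.
\end{proof}

\begin{remark}
The condition on $F_i$ is weaker than log-concavity of the density \cite{BB}. It
also covers constant supplies, and supplies with an atom at zero and a
nonincreasing density above zero, since then $F_i$ is concave on $[0,\infty)$.
Theorem \ref{thm:no} shows that it cannot be omitted from (b). Example
\ref{ex:dep} shows the same for independence.
\end{remark}

\begin{remark}\label{rem:other}
Existence for all laws can be recovered by changing the mechanism to
\[
\psi_i(\dd)=\lambda d_i+(q-\lambda)s_i(\dd).
\]
Since $S(x)=\lambda x+(q-\lambda)[x]^+$ and $\sum_is_i(\dd)=[d]^+$, we have
$\sum_i\psi_i=S(d)$. By \eqref{eq:bounds}, $\psi_i\le S(d_i)$. A zero deviation
costs nothing, and equal deviations cost the same. Finally, $\psi_i$ is
continuous and is convex in $d_i$, so the proof of (a) applies for either sign of
$\lambda$.
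\end{remark}

\section{Illustrative Examples}\label{sec:ex}
Both examples have two suppliers and $\C=[0,2]^2$. For $n=2$, \eqref{eq:phi}
becomes
\[
\phi_i=q[\min\{d_i,d\}]^+-\lambda[\min\{-d_i,-d\}]^+ .
\]
The right derivative of $\pi_i$ in $c_i$ is therefore
\begin{equation}\label{eq:two}
p-q\,\Prob(d_i\ge0,\,d\ge0)-\lambda\,\Prob(d_i<0,\,d<0).
\end{equation}
The left derivative is obtained by interchanging strict and weak inequalities.

\begin{example}
Changing one probability in \cite[Example 3]{HVY} destroys its equilibrium. Take
$(\lambda,p,q)=(0.4,0.5,1.5)$ and independent supplies in $\{1,2\}$, with
$\Prob(w_1=1)=\rho$ and $\Prob(w_2=1)=0.3$. As in Theorem \ref{thm:no}, any
equilibrium lies in $[1,2]^2$. On this square, \eqref{eq:two} gives the following
slopes of each payoff in its owner's contract.
\[
\begin{array}{c|rr|rr}
 &\multicolumn{2}{c|}{\rho=0.7}&\multicolumn{2}{c}{\rho=0.9}\\
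 & c<3 & c>3 & c<3 & c>3\\ \hline
\pi_1 & 0.065 & -0.634 & 0.055 & -0.878\\
\pi_2 & -0.095 & -0.034 & -0.185 & 0.022
\end{array}
\]
In both cases supplier 1 responds by making $c=3$. For $\rho=0.7$, supplier 2
always prefers $c_2=1$, which recovers the equilibrium $(2,1)$ reported in
\cite{HVY}. For $\rho=0.9$, supplier 2 gains by moving away from $c=3$ in either
direction, so there is no pure equilibrium.
\end{example}

\begin{example}\label{ex:dep}
Take $(\lambda,p,q)=(2,3,5)$. Let the total supply $w$ be $1$ or $2$ with equal
probability. Let $w_2$ be uniform on $[0,1]$ and independent of $w$, and put
$w_1=w-w_2$. Then $w_1$ is uniform on $[0,2]$, so both $F_i$ are log-concave.
Suppose that $\cc$ is a pure equilibrium.

If $c<2$, then $\Prob(d\ge0)$ is $0$ or $1/2$, and $d$ is independent of $d_2$. So
\eqref{eq:two} is at least $1/2$ for supplier 2, who gains by raising $c_2$. Hence
$c\ge2$, and \eqref{eq:two} equals $3-5F_i(c_i)$. Optimality now requires
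$c_1\ge6/5$ and $c_2\ge3/5$.

If $c>2$, the left derivatives also equal $3-5F_i(c_i)$. Both bounds are then
equalities, which gives $c=9/5$, a contradiction. If $c=2$, the left derivative
for supplier 1 is
\[
3-5\cdot\tfrac12-2\cdot\tfrac{c_2}{2}=\tfrac12-c_2<0 ,
\]
so she gains by lowering $c_1$. Thus there is no pure equilibrium.
\end{example}

\section{Conclusion}\label{sec:conc}
For two or more suppliers, the proportional mechanism of \cite{HVY} guarantees a
pure equilibrium for all supply distributions exactly when surplus earns no
bonus. The reason is visible in \eqref{eq:phi}. A supplier's parts of the
shortfall and of the surplus are both convex in her contract, and a bonus makes
them enter her cost with opposite signs. Existence is restored by independence
together with log-concave distribution functions, or by the mechanism of Remark
\ref{rem:other}.

Aggregation is most useful for negatively correlated supplies. It would therefore
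be of interest to find which forms of dependence can replace independence in
Theorem \ref{thm:yes}(b).

\begin{appendices}
\section{Proof of Theorem \ref{thm:yes}}
\subsection{\textbf{Fixed point result}}
\begin{lemma}[Kakutani \cite{Kak}]
A correspondence from a nonempty compact convex subset of $\R^n$ to itself has a
fixed point if its graph is closed and its values are nonempty and convex.
\end{lemma}

The following reduction is the classical one of Debreu, Glicksberg and Fan. By
continuity of the payoffs and compactness of $\C$, the correspondence
\[
\cc\mapsto\prod_i\operatorname*{arg\,max}_{t\in\C_i}\pi_i(t,\cc_{-i})
\]
has a closed graph and nonempty values. Its fixed points are the pure equilibria.
Its values are convex if each $\pi_i$ is quasi-concave in $c_i$, so this is all
that remains to be shown.

\subsection{\textbf{Main proof}}
\noindent\textbf{(a) $\lambda\le0$.} By Proposition \ref{prop:convex}, both
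$s_i(\dd)$ and $s_i(-\dd)$ are convex in $c_i$ for every $\w$. Their coefficients
$q$ and $-\lambda$ in \eqref{eq:phi} are nonnegative. Hence
$\pi_i=pc_i-\E[\phi_i]$ is concave in $c_i$. \hfill$\blacksquare$

\medskip
\noindent\textbf{(b) $\lambda>0$.} Fix $i$ and $\cc_{-i}$. Write $t=c_i$ and
$F=F_i$, and put
\[
A(x)=\E[s_i(x,\dd_{-i})],\qquad B(x)=\E[s_i(x,-\dd_{-i})].
\]
By Proposition \ref{prop:convex}, these functions are convex and lie between
$[x-K]^+$ and $[x]^+$, where $K=\sum_jc_{j,\max}$. Their right derivatives are
therefore nondecreasing, right-continuous, zero for $x<0$, and tend to $1$. In
other words, they are the distribution functions of random variables $T,U\ge0$,
which we take independent of $w_i$. Integrating gives
\[
A(x)=\E[x-T]^+,\qquad B(x)=\E[x-U]^+ .
\]
Since $w_i$ is independent of $\dd_{-i}$,
\[
\pi_i=pt-q\,\E[t-w_i-T]^++\lambda\,\E[w_i-t-U]^+ .
\]
This function of $t$ is Lipschitz, so it is an indefinite integral of its right
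derivative. By dominated convergence, that derivative is
\[
m(t)=p-\lambda+\lambda\,\E F(t+U)-q\,\E F(t-T).
\]

If $F(t)=0$, then $F(t-T)=0$, and so $m(t)\ge p-\lambda>0$. On the remaining
half-line, where $F(t)>0$,
\[
\frac{m(t)}{F(t)}=\frac{p-\lambda}{F(t)}
+\lambda\,\E\frac{F(t+U)}{F(t)}-q\,\E\frac{F(t-T)}{F(t)} .
\]
For each $u\ge0$, concavity of $\log F$ makes $F(t+u)/F(t)$ nonincreasing in $t$
and $F(t-u)/F(t)$ nondecreasing in $t$. Also $1/F$ is nonincreasing. All three
terms, taken with their signs, are therefore nonincreasing in $t$.

Consequently, once $m$ is nonpositive it remains so. The payoff $\pi_i$ thus
increases up to some point and is nonincreasing afterwards, so it is
quasi-concave in $c_i$. \hfill$\blacksquare$
\end{appendices}

\end{document}
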